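# Sharp error floors for a relaxed projection method with linesearch when the $\ell_1$ radius is too small

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai et al. proved that a two-step relaxed projection method with linesearch converges on consistent split feasibility problems, and applied it to the LASSO. We determine its accuracy when the radius of the $\ell_1$ ball falls short of the $\ell_1$ norm of the signal by $\Delta>0$. We assume exact data, subgradients with entries $\pm1$, and an $m$-sparse signal $z\in\mathbb R^N$ with $m/N$ small and $\sqrt m\|z\|\le2\|z\|_1$. The matrix has norm one and satisfies two Kashin-type conditions, which hold with high probability for normalized wide Gaussian matrices of fixed aspect ratio. For every starting point and every initial stepsize $\gamma$, the iterates fail to converge, and their distance from $z$ is eventually of exact order $\Delta\big(1/\sqrt N+\sqrt m/(m+\gamma N)\big)$. No method whose iterates lie in the successive relaxed half-spaces can improve the order $\Delta/\sqrt N$. The LASSO solution itself has the larger error $\Delta/\sqrt m$, up to constants. In a noiseless, large-scale version of the experiment of Suantai et al., this behaviour occurs with probability tending to $1/2$.

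## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of two real Hilbert spaces, and let $A$ be a bounded linear operator between these spaces. The split feasibility problem **(SFP)** of Censor and Elfving [7] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

It is called consistent if such a point exists. The classical method is the $CQ$-algorithm of Byrne [5],

$$x_{k+1}=P_C\big(x_k-\alpha A^*(I-P_Q)Ax_k\big),\qquad 0<\alpha<2/\|A\|^2. \tag{1.2}$$

In finite dimensions it does not need consistency: it converges to a minimizer of $d(Ax,Q)$ over $C$ whenever one exists.

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [19], following Fukushima [9], replaced $C$ and $Q$ by

$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(Ax_k)+\langle\zeta_k,y-Ax_k\rangle\le0\}, \tag{1.3}$$

where $\xi_k\in\partial c(x_k)$ and $\zeta_k\in\partial q(Ax_k)$. Qu and Xiu [16] and Gibali et al. [10] added a linesearch. With $F_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$, Suantai et al. [18] then proposed the following method.

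**Algorithm 1.1.** Fix $\gamma>0$, $\ell\in(0,1)$, $\mu\in(0,\frac14)$ and a point $x_1$. For $k\ge1$, set

$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad x_{k+1}=P_{C_k}(y_k-\alpha_k\nabla F_k(y_k)), \tag{1.4}$$

where $\alpha_k$ is the largest of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\alpha_k\max\{\|\nabla F_k(x_{k+1})-\nabla F_k(y_k)\|,\|\nabla F_k(y_k)-\nabla F_k(x_k)\|\}\le\mu(\|x_{k+1}-y_k\|+\|y_k-x_k\|). \tag{1.5}$$

They proved weak convergence for consistent problems [18, Theorem 3.3]. They also applied the method to the LASSO problem

$$\min\ \tfrac12\|Ax-b\|^2\quad\text{subject to}\quad\|x\|_1\le t, \tag{1.6}$$

where $b$ consists of measurements of an $m$-sparse signal $z\in\mathbb R^N$. In their test, $t=m$ and the nonzero entries of $z$ are uniform on $[-2,2]$. The deficit $\Delta=\|z\|_1-t$ is therefore positive half of the time, and then (1.1) is typically inconsistent. It is natural to ask whether their theorem extends to this case, as the theorem for (1.2) does.

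For exact projections, the effect of a deficit is understood. Oymak et al. [14, Theorem 2.6] bounded the limiting error of the projected gradient method with Gaussian matrices by a multiple of $d(z,C)$, which no point of $C$ can improve. Berk et al. [2] showed that (1.6) is unstable with respect to $t$ at low noise. Behling et al. [1] remove the deficit by enlarging the ball during the iteration.

For subgradient projections, Butnariu et al. [4] treated inconsistent problems by controlling the relaxation parameters, and Carmi and Gurfil [6] tested such projections in compressed sensing. Subgradient steps with an underestimated optimal value were analysed by Polyak [15] and by Lorenz et al. [13]. We know of no earlier two-sided estimate, with explicit dependence on the dimension, for a relaxed $CQ$-method with a deficit.

We show that the extension is false, and we measure the failure. Assume that $\|A\|=1$, that $A$ is regular in the sense of Definition 2.1, and that the subgradients have entries $\pm1$. Let $b=Az$, let $m/N$ be small, and let $\sqrt m\|z\|\le2\|z\|_1$. Theorem 3.4 shows that the iterates never converge and that their eventual error has the following exact order.

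| Initial stepsize | Order of the distance from $x_k$ to $z$ |
|---|---|
| $\gamma\le m/N$ | $\Delta/\sqrt m$, as for the LASSO solution |
| $m/N\le\gamma\le\sqrt{m/N}$ | $\Delta\sqrt m/(\gamma N)$ |
| $\gamma\ge\sqrt{m/N}$ | $\Delta/\sqrt N$ |

The last order cannot be improved by any other linesearch or by more inner steps. Thus, with ordinary parameters, Algorithm 1.1 does not solve (1.6), but it is closer to the signal than the solution of (1.6) by a factor of order $\sqrt{N/m}$.

For $\gamma$ bounded away from zero, our upper bound combines the estimates of [18] with Polyak's argument and with the sharpness of the $\ell_1$ norm, which is used for other algorithms in [8, 17]. For small $\gamma$ that argument only gives $\Delta/\sqrt{\gamma N}$. The main new step is an inequality for the coordinates that change sign. It identifies a penalized problem whose solution the iterates track (Theorem 3.3).

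## 2. Preliminaries

From now on $A$ is a real $M\times N$ matrix, $f(x)=\frac12\|Ax-b\|^2$, and $C=\{x:\|x\|_1\le t\}$ with $t\ge0$. Replacing $(A,b,\gamma)$ by $(A/\|A\|,b/\|A\|,\gamma\|A\|^2)$ does not change the iterates. We therefore take $\|A\|=1$ in Sections 2 and 3. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, $d(\cdot,\cdot)$ is the Euclidean distance, and $a_+=\max\{a,0\}$.
- $\bar x_n=\frac1n\sum_{k\le n}x_k$ and $\operatorname{av}(a_k)=\limsup_n\frac1n\sum_{k\le n}a_k$.
- The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mu$, $\ell$ and the number $\kappa$ below.

For $c(x)=\|x\|_1-t$, the first half-space in (1.3) is $C_k=\{x:\langle\xi_k,x\rangle\le t\}$. We always choose

$$\xi_k\in\{-1,1\}^N,\qquad\langle\xi_k,x_k\rangle=\|x_k\|_1. \tag{2.1}$$

This is the only possible choice when $x_k$ has no zero coordinate.

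The set $Q_k$ may be either $\{b\}$ or the set $\{y:\langle Ax_k-b,y-b\rangle\le0\}$ obtained from $q(y)=\|y-b\|$. Put $r_k(x)=(I-P_{Q_k})Ax$, so that $\nabla F_k=A^*r_k$. In both cases $P_{Q_k}Ax_k=b$. Since $I-P_{Q_k}$ is firmly nonexpansive,

$$r_k(x_k)=Ax_k-b,\qquad\|r_k(x)-r_k(x')\|\le\|x-x'\|,\qquad\langle r_k(x),Ax-b\rangle\ge\|r_k(x)\|^2. \tag{2.2}$$

**Definition 2.1.** Let $\kappa\in(0,1]$. A matrix $A$ of norm one is *$\kappa$-regular* if

- **(R1)** $\kappa\|h\|\le\|Ah\|+\|h\|_1/\sqrt N$ for all $h\in\mathbb R^N$;
- **(R2)** $d(\xi,\operatorname{ran}A^*)\ge\kappa\sqrt N$ for all $\xi\in\{-1,1\}^N$.

Conditions of this type go back to Kashin [12]. The next lemma is standard, and we include its short proof.

**Lemma 2.2.** *For each $\delta\in(0,\frac12]$ there is $\kappa>0$ with the following property. If $\delta N\le M\le(1-\delta)N$ and $\Gamma$ is an $M\times N$ standard Gaussian matrix, then $\Gamma/\|\Gamma\|$ is $\kappa$-regular with probability tending to one as $N\to\infty$.*

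*Proof.* Let $T$ be a closed subset of the unit sphere, and let $w(T)=\mathbb E\max_{h\in T}\langle g,h\rangle$ for a standard Gaussian vector $g$. Gordon's theorem [11] and Gaussian concentration give
$$\min_{h\in T}\|\Gamma h\|\ge\sqrt{M-1}-w(T)-r$$
with probability at least $1-e^{-r^2/2}$.

Take $T=\{h:\|h\|=1,\ \|h\|_1\le\epsilon\sqrt N\}$. For $s>0$,
$$w(T)\le s\epsilon\sqrt N+\big(N\,\mathbb E(|g_1|-s)_+^2\big)^{1/2}.$$
Choose $s$ and then $\epsilon$, depending on $\delta$, so that $w(T)\le\sqrt M/5$, and let $r=\sqrt M/5$. With probability tending to one, $\|\Gamma h\|\ge0.3\sqrt M$ on $T$ and $\|\Gamma\|\le3\sqrt N$. This gives (R1) with constant $\min\{\epsilon,\sqrt\delta/10\}$.

For a fixed sign vector $\xi$, the number $d(\xi,\operatorname{ran}\Gamma^*)^2/N$ has the law of $U/(U+U')$, where $U$ and $U'$ are independent chi-square variables with $N-M$ and $M$ degrees of freedom. Markov's inequality gives
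$$\mathbb P(U+U'>10N)\le e^{-5N/2}2^{N/2},\qquad\mathbb P(U<aN)\le e^N(1+2/a)^{-\delta N/2}.$$
For small $a=a(\delta)$, both bounds are at most $e^{-2N}$. A union bound over the $2^N$ sign vectors gives (R2). $\square$

If $z$ has at most $m$ nonzero entries, then restriction to its support shows that

$$\|z\|_1-\|x\|_1\le\sqrt m\,\|z-x\|\qquad(x\in\mathbb R^N). \tag{2.3}$$

**Lemma 2.3.** *Assume* (R1).

(a) *If $v$ has at most $\kappa^2N/16$ nonzero entries, then for all $x$,*
$$\frac\kappa2\|x-v\|\le\|A(x-v)\|+\frac{\|x\|_1-\|v\|_1}{\sqrt N}. \tag{2.4}$$

(b) *Let $z$ have at most $m\le\kappa^2N/16$ nonzero entries. Suppose that $\sqrt m\|z\|\le2\|z\|_1$, $b=Az$ and $\Delta=\|z\|_1-t>0$. Then no $x\in C$ satisfies $Ax=b$, and every solution $\hat x$ of* (1.6) *satisfies*
$$\frac\Delta{\sqrt m}\le d(z,C)\le\frac{2\Delta}{\sqrt m},\qquad\frac\Delta{\sqrt m}\le\|\hat x-z\|\le\frac{4\Delta}{\kappa\sqrt m}. \tag{2.5}$$

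*Proof.* (a) Let $S$ be the support of $v$. Then
$$\|x-v\|_1\le\|x\|_1-\|v\|_1+2\sum_{i\in S}|x_i-v_i|\le\|x\|_1-\|v\|_1+\frac\kappa2\sqrt N\|x-v\|.$$
Insert this into (R1).

(b) For $v=z$ and a point $x\in C$ with $Ax=b$, the right side of (2.4) would be negative. The lower bounds in (2.5) follow from (2.3). Since $tz/\|z\|_1\in C$, we have $d(z,C)\le\Delta\|z\|/\|z\|_1\le2\Delta/\sqrt m$. Finally, (2.4) and the optimality of $\hat x$ give $\frac\kappa2\|\hat x-z\|\le\|A(\hat x-z)\|\le d(z,C)$. $\square$

To describe one iteration, put
$$n_k=\frac{\xi_k}{\sqrt N},\qquad\chi_k=\frac{\|x_k\|_1-t}{\sqrt N},$$
$$g_k=\alpha_k\nabla F_k(x_k),\qquad g_k'=\alpha_k\nabla F_k(y_k),\qquad\rho_k=\|g_k\|+\|g_k'\|.$$
There are multipliers $\lambda_k,\lambda_k'\ge0$ such that

$$y_k=x_k-g_k-\lambda_kn_k,\qquad x_{k+1}=y_k-g_k'-\lambda_k'n_k. \tag{2.6}$$

We write $\sigma_k=\lambda_k+\lambda_k'$.

**Lemma 2.4.** *We have $\alpha_k\ge\min\{\gamma,\mu\ell\}$, and $\alpha_k=\gamma$ if $\gamma\le\mu$. Moreover,*

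$$(\chi_k-\rho_k)_+\le\sigma_k\le(\chi_k+\rho_k)_+,\qquad\|x_{k+1}-P_{C_k}x_k\|\le\rho_k. \tag{2.7}$$

*Proof.* Since $\nabla F_k$ is $1$-Lipschitz, every trial stepsize not exceeding $\mu$ satisfies (1.5). The formula for the projection onto a half-space gives
$$\sigma_k=\max\{0,\ \chi_k-\langle n_k,g_k\rangle,\ \chi_k-\langle n_k,g_k+g_k'\rangle\},$$
which proves the bounds on $\sigma_k$. Nonexpansiveness gives $\|y_k-P_{C_k}x_k\|\le\|g_k\|$ and $\|x_{k+1}-y_k\|\le\|g_k'\|$. $\square$

## 3. Main results

We begin with two inequalities that do not depend on how $x_{k+1}$ is selected in $C_k$.

**Lemma 3.1.** *Let $\{x_k\}$ be any sequence with $x_{k+1}\in C_k$ for all $k$, where $\xi_k$ satisfies* (2.1).

(a) *If $z$ has at most $m$ nonzero entries and $\Delta=\|z\|_1-t$, then*
$$\Delta\le\sqrt N\,\|x_{k+1}-z\|+2\sqrt m\,\|x_k-z\|. \tag{3.1}$$
*In particular, $\limsup_k\|x_k-z\|\ge\Delta/(\sqrt N+2\sqrt m)$.*

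(b) *For every $u\in[-1,1]^N$,*
$$2\langle u,x_{k+1}\rangle\le\|x_{k+1}\|_1+t+2\|u\|\,\|x_{k+1}-x_k\|. \tag{3.2}$$

*Proof.* (a) If $\xi_{k,i}z_i<0$, then $|z_i|\le|x_{k,i}-z_i|$. Hence $\|z\|_1-\langle\xi_k,z\rangle\le2\sqrt m\|x_k-z\|$. Add to this the inequality
$$\langle\xi_k,z\rangle-t\le\langle\xi_k,z-x_{k+1}\rangle\le\sqrt N\|x_{k+1}-z\|.$$

(b) Let $J=\{i:\xi_{k,i}x_{k+1,i}\ge0\}$. Then
$$2\sum_{i\in J}|x_{k+1,i}|=\|x_{k+1}\|_1+\langle\xi_k,x_{k+1}\rangle\le\|x_{k+1}\|_1+t.$$
For $i\notin J$ we have $|x_{k+1,i}|\le|x_{k+1,i}-x_{k,i}|$. Split $\langle u,x_{k+1}\rangle$ over $J$ and its complement, and apply the Cauchy–Schwarz inequality to the second part. $\square$

In the rest of this section, $\{x_k\}$ is generated by Algorithm 1.1 with (2.1). The first theorem shows that the order in Lemma 3.1(a) is attained when $\gamma$ is not small. It also allows perturbed data.

**Theorem 3.2.** *Let $A$ be $\kappa$-regular and $\gamma\ge\gamma_0>0$. Let $z$ have at most $\kappa^2N/16$ nonzero entries, let $b=A(z+w)$, and let $\Delta=\|z\|_1-t\ge0$. There are $\eta\in(0,1)$ and $K>0$, depending only on $\kappa,\mu,\ell,\gamma_0$, such that*

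$$\|x_{k+1}-z\|\le(1-\eta)^k\|x_1-z\|+K\Big(\frac\Delta{\sqrt N}+\|w\|\Big). \tag{3.3}$$

*Proof.* Put $u=z+w$, $\epsilon=\Delta/\sqrt N+\|w\|$ and $\tau_k=\|x_k-y_k\|+\|y_k-x_{k+1}\|$. If $\lambda_k>0$, then $\langle\xi_k,y_k\rangle=t$, and so $\langle n_k,u-y_k\rangle\le\epsilon$. Hence (2.6) gives
$$\|y_k-u\|^2\le\|x_k-u\|^2-\|x_k-y_k\|^2-2\langle g_k,y_k-u\rangle+2\lambda_k\epsilon.$$
As in [18], we use (2.2), the convexity of $F_k\ge0$, and (1.5):

$$\begin{aligned}\langle g_k,y_k-u\rangle&=\langle g_k,x_k-u\rangle-\langle g_k',x_k-y_k\rangle-\langle g_k-g_k',x_k-y_k\rangle\\&\ge2\alpha_kF_k(x_k)-\alpha_kF_k(x_k)-\mu\tau_k\|x_k-y_k\|.\end{aligned} \tag{3.4}$$

The same two estimates hold for the step from $y_k$ to $x_{k+1}$. Adding them, we obtain

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\frac{1-4\mu}2\tau_k^2-\alpha_k\|Ax_k-b\|^2+2\sigma_k\epsilon. \tag{3.5}$$

The vectors $g_k$ and $g_k'$ lie in $\operatorname{ran}A^*$, so (R2) and (2.6) give $\kappa\sigma_k\le\tau_k$. Consequently,
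$$2\sigma_k\epsilon\le\frac{1-4\mu}4\tau_k^2+\frac{4\epsilon^2}{(1-4\mu)\kappa^2}.$$
Since $y_k\in C_k$, we have $\chi_k\le\tau_k$. Thus (2.4) with $v=z$ yields
$$\frac\kappa2\|x_k-u\|\le\|Ax_k-b\|+\tau_k+2\epsilon.$$
Also $\alpha_k\ge\min\{\gamma_0,\mu\ell\}$. Therefore (3.5) implies
$$\|x_{k+1}-u\|^2\le(1-\eta)^2\|x_k-u\|^2+K'\epsilon^2$$
for suitable $\eta$ and $K'$. Iterating and using $\|u-z\|\le\epsilon$ proves (3.3). $\square$

For small stepsizes we need a different reference point. Let $b$ be arbitrary, suppose that $\nabla f$ has no zero in $C$, and put $\beta=2\gamma$. Let $\tilde x$ minimize the coercive convex function

$$\Phi(x)=f(x)+\frac1{\beta N}\big(\|x\|_1-t\big)_+^2. \tag{3.6}$$

The penalty has zero gradient at every point of $C$. Hence $\tilde\Delta=\|\tilde x\|_1-t$ is positive, and there is a subgradient $\tilde\xi$ of $\|\cdot\|_1$ at $\tilde x$ with

$$\beta\nabla f(\tilde x)=-\frac{2\tilde\Delta}N\,\tilde\xi. \tag{3.7}$$

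Define
$$\omega=\frac{\tilde\Delta}{\sqrt N},\qquad G=\|\nabla f(\tilde x)\|,\qquad\theta=\Big(\beta+\frac{2\|\tilde\xi\|}{\sqrt N}\Big)^{1/2}.$$
By (3.7),

$$\beta G=\frac{2\omega\|\tilde\xi\|}{\sqrt N}\le2\omega,\qquad\beta\omega(\omega+G)=\theta^2\omega^2. \tag{3.8}$$

**Theorem 3.3.** *There is an absolute constant $K_0$ with the following property. Let $A$ be any matrix of norm one, suppose that $\nabla f$ has no zero in $C$, and let $\gamma\le\min\{\mu,10^{-5}\}$. Then:*

(a) $\operatorname{av}\Big(\beta N\|A(x_k-\tilde x)\|^2+\big((\|x_k\|_1-t)_+-2\tilde\Delta\big)^2\Big)\le K_0\theta^2\tilde\Delta^2$.

(b) $\liminf_n d(\bar x_n,C)\ge(1-K_0\theta)\tilde\Delta/\|\tilde\xi\|$.

(c) *If* (R1) *holds and $\|\tilde\xi\|\le\kappa\sqrt N/4$, then $\limsup_k\|x_k-\tilde x\|\le K_0\kappa^{-1}\sqrt{\omega(\omega+G)}$.*

*Proof.* In this proof $K,K_1,K_2$ denote absolute constants. Put $e_k=x_k-\tilde x$ and
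$$a_k=\frac{\langle\tilde\xi,e_k\rangle}{\sqrt N},\qquad X_k=\|Ae_k\|,\qquad Y_k=|\sigma_k-2\omega|,\qquad Z_k=\sigma_k+\rho_k+\omega.$$

*Step 1: the error terms.* By (2.6) and (2.7), each of $\|y_k-x_k\|$, $\|x_{k+1}-x_k\|$ and $\chi_k$ is at most $Z_k$. Since $\alpha_k=\gamma$, relation (2.2) gives

$$g_k+g_k'=\beta\nabla f(x_k)+A^*p_k,\qquad\|p_k\|\le\beta Z_k,\qquad\rho_k\le2\beta(G+X_k+Z_k). \tag{3.9}$$

Using $\sigma_k\le Y_k+2\omega$, $\beta G\le2\omega$ and $2\beta\le\frac12$, we get

$$Z_k\le2Y_k+14\omega+4\beta X_k. \tag{3.10}$$

Set $E_k=2\beta X_kZ_k+6\rho_kZ_k+3\beta GZ_k$. By (3.9), $E_k\le15\beta(G+X_k+Z_k)Z_k$. From (3.8), (3.10) and Young's inequality,
$$\begin{aligned}15\beta GZ_k&\le30\beta GY_k+210\beta G\omega+120\beta\omega X_k\\&\le\tfrac14Y_k^2+\tfrac14\beta X_k^2+2010\beta G\omega+14400\beta\omega^2,\end{aligned}$$
and
$$15\beta(X_k+Z_k)Z_k\le\tfrac14\beta X_k^2+240\beta\big(12Y_k^2+588\omega^2+48\beta^2X_k^2\big).$$
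As $\beta\le2\cdot10^{-5}$, these bounds give

$$E_k\le\tfrac12Y_k^2+\beta X_k^2+K\theta^2\omega^2. \tag{3.11}$$

*Step 2: the basic inequality.* By (2.6),
$$\|e_{k+1}\|^2\le\|e_k\|^2-2\langle g_k+g_k',e_k\rangle-2\sigma_k\langle n_k,e_k\rangle+(\sigma_k+\rho_k)^2.$$
Since $\nabla f(x_k)=\nabla f(\tilde x)+A^*Ae_k$, relations (3.7) and (3.9) give
$$-2\langle g_k+g_k',e_k\rangle\le4\omega a_k-2\beta X_k^2+2\beta X_kZ_k.$$
We have $\langle n_k,e_k\rangle\ge\chi_k-\omega$. If $\sigma_k>0$, then $\chi_k\ge\sigma_k-\rho_k$ by (2.7). It follows that

$$\|e_{k+1}\|^2\le\|e_k\|^2+4\omega a_k+\sigma_k(2\omega-\sigma_k)-2\beta X_k^2+2\beta X_kZ_k+4\rho_kZ_k. \tag{3.12}$$

*Step 3: the sign changes.* Let $k\ge2$. Apply (3.2) to $x_k$ with $u=\tilde\xi$, and subtract $2\langle\tilde\xi,\tilde x\rangle=2t+2\tilde\Delta$. This gives
$$2a_k\le\chi_k-2\omega+\frac{2\|\tilde\xi\|}{\sqrt N}Z_{k-1}.$$
Multiply by $2\omega$, and use $\chi_k\le\sigma_k+\rho_k$, $\omega\le Z_k$ and (3.8):
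$$4\omega a_k\le2\omega(\sigma_k-2\omega)+2\rho_kZ_k+2\beta GZ_{k-1}.$$
When this is inserted into (3.12), the leading terms form a square:
$$2\omega(\sigma_k-2\omega)+\sigma_k(2\omega-\sigma_k)=-Y_k^2.$$
Hence $V_k=\|e_k\|^2+3\beta GZ_{k-1}$ satisfies
$$V_{k+1}\le V_k-Y_k^2-2\beta X_k^2-\beta GZ_{k-1}+E_k.$$
By (3.11),

$$V_{k+1}\le V_k-\tfrac12Y_k^2-\beta X_k^2-\beta GZ_{k-1}+K\theta^2\omega^2. \tag{3.13}$$

*Step 4: the conclusions.* Summing (3.13) and then using (3.11), we obtain

$$\operatorname{av}\big(\tfrac12Y_k^2+\beta X_k^2\big)\le K\theta^2\omega^2,\qquad\operatorname{av}(E_k)\le2K\theta^2\omega^2. \tag{3.14}$$

By (2.7), $|(\chi_k)_+-2\omega|\le Y_k+\rho_k$. Also $\rho_k^2\le E_k$. Multiplying (3.14) by $N$ therefore proves (a).

Since $\sigma_k(2\omega-\sigma_k)\le2\omega Y_k$, summing (3.12) gives
$$4\omega\operatorname{av}(-a_k)\le\operatorname{av}(2\omega Y_k+E_k).$$
By (3.14), the Cauchy–Schwarz inequality and $\theta\le2$, we get $\operatorname{av}(-a_k)\le K_1\theta\omega$. This means that
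$$\liminf_n\langle\tilde\xi,\bar x_n\rangle\ge t+(1-K_1\theta)\tilde\Delta.$$
As $\langle\tilde\xi,x\rangle\le t$ for all $x\in C$, assertion (b) follows.

Under the assumptions of (c), $\tilde x$ has at most $\|\tilde\xi\|^2\le\kappa^2N/16$ nonzero entries. So (2.4) gives $\frac\kappa2\|e_k\|\le X_k+Z_k$. By (3.10),
$$\kappa^2\|e_k\|^2\le K_2(X_k^2+Y_k^2+\omega^2)$$
with $K_2\ge1$. Then (3.13) yields
$$V_{k+1}\le\Big(1-\frac{\beta\kappa^2}{K_2}\Big)V_k+(K+1)\beta\omega(\omega+G),$$
which proves (c). $\square$

We can now determine the error for every initial stepsize.

**Theorem 3.4.** *Let $A$ be $\kappa$-regular. There is $c_0>0$, depending only on $\kappa,\mu,\ell$, with the following property. Let $z$ have at most $m\le c_0N$ nonzero entries, with $\sqrt m\|z\|\le2\|z\|_1$. Let $b=Az$ and $0\le t<\|z\|_1$, and put*
$$\Delta=\|z\|_1-t,\qquad D=\frac\Delta{\sqrt m}\cdot\frac{\gamma N}{m+\gamma N}.$$
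*For every $\gamma>0$ and every $x_1$, the iterates of Algorithm 1.1 with* (2.1) *have the following properties.*

(a) *For all sufficiently large $k$,*
$$\|x_k-z\|\asymp\Delta\Big(\frac1{\sqrt N}+\frac{\sqrt m}{m+\gamma N}\Big). \tag{3.15}$$

(b) *We have $\liminf_n d(\bar x_n,C)\gtrsim D$, and $\{x_k\}$ does not converge.*

(c) *If $t\ge\|z\|_1/2$, then $\limsup_k d(x_k,C)\asymp D$. If in addition $\gamma\ge(m/N)^{3/2}$, then $\limsup_k\|x_k-\hat x\|\asymp D$ for every solution $\hat x$ of* (1.6).

*Proof.* Write $R_k=\|x_k-z\|$, and fix $\gamma_0=\min\{\mu,10^{-5},1/(16K_0^2)\}$. We take $c_0\le\kappa^4/64$ and decrease it finitely many times below.

We first note two consequences of the inequality in (b). If $x_k\to x$, then $\|x_k\|_1-t\le\langle\xi_k,x_k-x_{k+1}\rangle\to0$. So $x\in C$ and $\bar x_n\to x$, which contradicts that inequality. Also, since $d(\cdot,C)$ is convex and $\hat x\in C$, it implies both lower bounds in (c).

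*Case 1: $\gamma\ge\gamma_0$.* Here $D\asymp\Delta/\sqrt m$, and the right side of (3.15) is of order $\Delta/\sqrt N$. Theorem 3.2 gives $R_k\lesssim\Delta/\sqrt N$ for large $k$. For small $c_0$, inequality (3.1) then gives $R_{k+1}\ge\Delta/(2\sqrt N)$. This proves (a). For small $c_0$ we also have $R_k\le\Delta/(2\sqrt m)$ eventually. So (b) and (c) follow from (2.5).

*Case 2: $\gamma<\gamma_0$.* By Lemma 2.3(b), $\nabla f$ has no zero in $C$. Thus Theorem 3.3 applies.

We first locate $\tilde x$, starting with the usual basic inequality for the LASSO (compare [3]). Put $h=z-\tilde x$ and $\nu=\tilde\Delta/(\gamma N)$. By (3.7), $A^*Ah=\nu\tilde\xi$. Together with (2.3), this gives

$$\|Ah\|^2=\nu\big(\langle\tilde\xi,z\rangle-\|\tilde x\|_1\big)\le\nu(\Delta-\tilde\Delta)\le\nu\sqrt m\,\|h\|. \tag{3.16}$$

In particular $\tilde\Delta\le\Delta$, so (2.4) gives $\kappa\|h\|\le2\|Ah\|$. Hence $\|Ah\|\le2\nu\sqrt m/\kappa$. Since $G=\nu\|\tilde\xi\|\le\|Ah\|$, we obtain

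$$G\le\|h\|\le\frac{4\nu\sqrt m}{\kappa^2},\qquad\|\tilde\xi\|\le\frac{2\sqrt m}\kappa\le\frac{\kappa\sqrt N}4. \tag{3.17}$$

It follows that $\Delta\le\tilde\Delta+\sqrt m\|h\|\le\nu(\gamma N+4m/\kappa^2)$. Therefore

$$\tilde\Delta\gtrsim\sqrt m\,D. \tag{3.18}$$

By (3.16), $\|\tilde\xi\|\,\|z\|\ge\|\tilde x\|_1$. The assumption on $z$ thus gives the implication

$$\|\tilde x\|_1\ge\tfrac12\|z\|_1\quad\Longrightarrow\quad\|h\|\ge\nu\|\tilde\xi\|\ge\tfrac14\nu\sqrt m. \tag{3.19}$$

If $\tilde\Delta\ge\Delta/2$, then (3.19) applies and gives $\|h\|\ge\Delta\sqrt m/(8\gamma N)$. Otherwise (3.16) gives $\|h\|\ge\Delta/(2\sqrt m)$.

In the other direction, (3.17) gives $\|h\|\lesssim\Delta\sqrt m/(\gamma N)$. The inequality $\Phi(\tilde x)\le\Phi(P_Cz)$ gives $\|Ah\|\le d(z,C)$, and so $\|h\|\lesssim\Delta/\sqrt m$. Altogether,

$$\|h\|\asymp\frac{\Delta\sqrt m}{m+\gamma N}. \tag{3.20}$$

*Proof of* (a). We have $\omega\le\Delta/\sqrt N$ and $G\le\|h\|$. By Theorem 3.3(c) and Young's inequality, there is $K=K(\kappa)$ such that, for large $k$,

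$$\tfrac12\|h\|-\frac{K\Delta}{\sqrt N}\le R_k\le\tfrac32\|h\|+\frac{K\Delta}{\sqrt N}. \tag{3.21}$$

With (3.20), this proves the upper bound in (3.15). It also gives $R_{k-1}\le3R_k+4K\Delta/\sqrt N$ for large $k$. So (3.1) yields
$$\Delta\le7\sqrt N\,R_k+8K\sqrt{m/N}\,\Delta.$$
For small $c_0$ we get $R_k\ge\Delta/(14\sqrt N)$. The left inequality in (3.21) now gives $\|h\|\lesssim R_k$, and (3.15) follows.

*Proof of* (b). By (3.17), $\theta^2\le2\gamma_0+4\kappa^{-1}\sqrt{m/N}$. This is at most $1/(4K_0^2)$ when $c_0$ is small. Theorem 3.3(b), (3.17) and (3.18) then give
$$\liminf_n d(\bar x_n,C)\ge\frac{\tilde\Delta}{2\|\tilde\xi\|}\gtrsim D.$$

*Proof of* (c). Let $t\ge\|z\|_1/2$, so that $\|z\|/t\le4/\sqrt m$. Put $d_k=d(x_k,C)$. By (a) and (2.5), for large $k$ we have
$$R_k+d_k\lesssim\Delta/\sqrt m\le\|z\|,$$
and hence $\|x_k\|\lesssim\|z\|$. If $x_k\notin C$, then $tx_k/\|x_k\|_1\in C$. Therefore
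$$d_k\le(\|x_k\|_1-t)_+\frac{\|x_k\|}t\lesssim\sqrt{N/m}\,(\chi_k)_+.$$
Since $C\subset C_k$, it follows that
$$d(P_{C_k}x_k,C)^2\le d_k^2-(\chi_k)_+^2\le(1-\eta m/N)^2d_k^2$$
with a constant $\eta\in(0,1)$ depending only on $\kappa,\mu,\ell$.

Next, $\|x_k-y_k\|\le d_k+\gamma R_k$, and so
$$\rho_k\le\gamma(2R_k+\|x_k-y_k\|)\lesssim\gamma\Delta/\sqrt m.$$
By (2.7), $d_{k+1}\le(1-\eta m/N)d_k+\rho_k$. Combining the two bounds on $d_k$ gives
$$\limsup_k d_k\lesssim\frac\Delta{\sqrt m}\min\Big\{1,\frac{\gamma N}m\Big\}\asymp D.$$

It remains to estimate $\|x_k-\hat x\|$. Now (3.19) applies, and together with (3.20) it gives $\tilde\Delta\lesssim\sqrt m\,D$.

Put $s=t/\|\tilde x\|_1$, so that $1-s\le\tilde\Delta/t$. The point $\tilde x$ minimizes $f$ on the $\ell_1$ ball of radius $\|\tilde x\|_1$. By scaling, $A(s\tilde x)=P_{A(C)}(sb)$, while $A\hat x=P_{A(C)}b$. Nonexpansiveness and (2.4) with $v=s\tilde x$ give
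$$\frac\kappa2\|\hat x-s\tilde x\|\le\|A(\hat x-s\tilde x)\|\le(1-s)\|z\|.$$
Since $\|\tilde x\|\le\|z\|+\|h\|\lesssim\|z\|$, we obtain $\|\hat x-\tilde x\|\lesssim\tilde\Delta/\sqrt m\lesssim D$. Finally, (3.17) gives
$$\omega(\omega+G)\lesssim\frac{\tilde\Delta^2}m\Big(\frac mN+\frac{(m/N)^{3/2}}\gamma\Big).$$
For $\gamma\ge(m/N)^{3/2}$, Theorem 3.3(c) therefore gives $\limsup_k\|x_k-\tilde x\|\lesssim D$. This proves (c). $\square$

**Remark 3.5.** In the setting of Theorem 3.4, suppose that $\limsup_k\|x_k-\hat x\|\le\epsilon\|\hat x-z\|$ for a sufficiently small $\epsilon$. Then part (b) forces $\gamma\lesssim\epsilon m/N$. Since $0\in C_k$, the start $x_1=0$ gives $\|x_{k+1}\|+\|z\|\le(1+\gamma)^{2k}\|z\|$. So a run that solves (1.6) to this accuracy needs at least order $N/(m\epsilon)$ iterations before $\|x_k\|$ can reach $\|z\|/2$.

**Remark 3.6.** The passage from $x_k$ to $P_{C_k}x_k$ is a subgradient step for $(\|x\|_1-t)_+^2/(2N)$. This suggests half of the weight used in (3.6). Theorem 3.3(a) explains the factor two: when $\theta$ is small, the iterates violate the constraint by about twice as much as $\tilde x$ does.

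**Remark 3.7.** Theorems 3.2–3.4 also hold for Yang's method with a fixed stepsize $\gamma\le1$. Put $x_{k+1}=y_k$, $g_k'=0$, $\lambda_k'=0$ and $\beta=\gamma$. The only other change is that (3.4) is replaced by
$$\langle g_k,y_k-u\rangle\ge\gamma\|Ax_k-b\|^2-\gamma\|Ax_k-b\|\tau_k\ge\tfrac13\gamma\|Ax_k-b\|^2-\tfrac38\tau_k^2.$$
In the setting of Theorem 3.4, the linesearch and the second step thus improve the eventual accuracy of Yang's method with stepsize one by at most a constant factor.

## 4. The signal recovery experiment

Some restriction such as (2.1) is necessary in Theorem 3.4. Indeed, $\hat x$ is a fixed point if the subgradient there is chosen proportional to $-\nabla f(\hat x)$. We now show that the restriction is automatic in the noiseless version of the experiment in [18, Section 4]. In this section $A$ is not normalized.

**Corollary 4.1.** *Fix $\gamma,\ell,\mu$. Let $N\to\infty$ through even values, with $M=N/2$, $m\ge1$ and $m/N\to0$. Let $A$ be standard Gaussian, let $z$ have $m$ nonzero entries drawn independently and uniformly from $[-2,2]$, and let $x_1$ have a density. Assume that $A$, $z$ and $x_1$ are independent. Run Algorithm 1.1 with $b=Az$, $t=m$, $Q_k=\{b\}$ and any choice of subgradients.*

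*On an event whose probability tends to $1/2$, we have $\Delta=\|z\|_1-t>0$, the iterates do not converge, and none of their cluster points lies in $C$. On the same event, for every solution $\hat x$ of* (1.6) *and all sufficiently large $k$,*

$$\|x_k-z\|\asymp\sqrt{\frac mN}\,\|\hat x-z\|,\qquad\|x_k\|_1-t\ge\Big(2-O\big(\sqrt{m/N}\big)\Big)\Delta. \tag{4.1}$$

*Proof.* We first show that, almost surely, no coordinate of any iterate vanishes. Condition on $z$ and $x_1$. Almost surely $x_1\ne z$, and $x_1$ has no zero coordinate.

Fix the sign vectors, the stepsizes and the set of active projections for the first $k$ iterations. There are countably many such choices. For each of them, the $j$th of the $J=2k$ half-steps has the form
$$x\mapsto\Pi_j\big(x-\alpha^{(j)}A^*A(x-z)\big)+v_j.$$
Here $\Pi_j$ is the identity or the orthogonal projection onto a hyperplane orthogonal to a sign vector, and $\Pi_j$, $\alpha^{(j)}$, $v_j$ do not depend on $A$.

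The $i$th coordinate of $x_{k+1}$ is therefore a polynomial in the entries of $A$. If $A$ has a single nonzero row $a$, the homogeneous part of degree $2J$ of this polynomial is a nonzero multiple of
$$(\Pi_Ja)_i\,\langle a,x_1-z\rangle\prod_{j<J}\|\Pi_ja\|^2.$$
This is nonzero for generic $a$. So each of these countably many polynomials is almost surely nonzero at $A$. By induction on $k$, (2.1) holds almost surely for every $k$.

The deficit $\Delta$ is a sum of $m$ independent variables that are uniform on $[-1,1]$. Hence $\mathbb P(\Delta>0)=1/2$. On this event, $\sqrt m\|z\|\le2m<2\|z\|_1$. With probability tending to one, $A/\|A\|$ is $\kappa$-regular for an absolute constant $\kappa$, and the normalized stepsize $\gamma\|A\|^2$ exceeds one.

Theorem 3.4 now shows that the iterates do not converge and that $\|x_k-z\|\asymp\Delta/\sqrt N$ for large $k$. By (2.5), this gives the first relation in (4.1), and it excludes cluster points in $C$ once $m/N$ is small. The second relation follows from (3.2) with $u=\operatorname{sign}(z)$, for which $\|u\|=\sqrt m$. $\square$

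The failure persists under small noise. Let $b=Az+\varepsilon$, and let $w$ be the solution of $Aw=\varepsilon$ of least norm. By (2.3) and Theorem 3.2, no cluster point lies in $C$ as long as $K(\Delta/\sqrt N+\|w\|)<\Delta/\sqrt m$.

## 5. Conclusions

The consistency assumption in the convergence theorem of [18] cannot be removed, even for the noiseless form of the problem on which the method was tested. Under the assumptions of Theorem 3.4, we found the exact order of the recovery error for every initial stepsize. The best order is $\Delta/\sqrt N$. Algorithm 1.1 attains it, no sequence with $x_{k+1}\in C_k$ improves it, and it is smaller than the error of the LASSO solution by a factor of order $\sqrt{N/m}$.

The two-sided estimates concern exact data. Their constants depend on $\kappa$, so for Gaussian matrices we have proved sharpness only when $M$ and $N-M$ are both proportional to $N$. For $\gamma<(m/N)^{3/2}$ we have a lower bound on the distance to the LASSO solution, but no matching upper bound.
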